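# Proportional Fairness and the Core for Preferences Single-Peaked on a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

A probabilistic voting rule sees the agents' rankings of $m$ alternatives, while its fairness depends on their hidden utilities. Ebadian, Kahng, Peters, and Shah showed that the best achievable approximation is $\Theta(\log m)$ for three fairness measures: proportional fairness, Nash welfare, and the core. We ask which structure in the rankings forces this loss. We consider rankings that are single-peaked on a connected graph $G$, where the complete graph gives the unrestricted model.

For every such graph, we determine the optimal proportional fairness up to an absolute constant. It is $\Theta(s)$, where $s$ is the largest integer such that $G$ contains a tree with at least $2^s$ vertices and maximum degree at most $s$.

The other two measures follow a different parameter, the largest height $b$ of a subdivided complete binary tree in $G$. Both lie between $\Omega(b)$ and $O(b^2\log 2b)$, and both are $\Theta(b)$ when the treewidth is bounded. In particular, they are bounded on a class of graphs exactly when its pathwidth is bounded. For classical single-peaked preferences, proportional fairness remains $\Theta(\log m)$, while the optimal core factor tends to $2$, a factor that random dictatorship achieves.

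## 1 Introduction

Suppose that a budget is to be divided among $m$ alternatives, and that agents report rankings but not utilities. Ebadian, Kahng, Peters, and Shah [8] measure the fairness of a division in the worst case over all utilities consistent with the rankings. They study proportional fairness, Nash welfare, and the core, and in their work the three behave alike. One upper bound for proportional fairness covers all three, one profile gives all three lower bounds, and the answer is always $\Theta(\log m)$.

That profile has a special shape. Its alternatives form a binary tree, and each agent's ranking begins by walking from a leaf to the root. Is the tree an artifact of the proof, or is it the reason why fairness is lost? And would the three measures still agree without it?

Single-peakedness on a graph makes these questions precise. A ranking is *single-peaked on $G$* if each of its prefixes is connected in $G$. Paths give the classical left-to-right model, and complete graphs allow all rankings. We use two parameters:

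- $s(G)$ is the largest integer $k$ such that $G$ contains a tree with at least $2^k$ vertices and maximum degree at most $k$.
- $b(G)$ is the largest height of a complete binary tree of which $G$ contains a subdivision.

| Graph | Proportional fairness | Core and Nash welfare |
|---|---|---|
| Complete graph [8] | $\Theta(\log m)$ | $\Theta(\log m)$ |
| Every connected graph | $\Theta(s)$ | $\Omega(b)$ and $O(b^2\log 2b)$ |
| Bounded treewidth | $\Theta(s)$ | $\Theta(b)$ |
| Complete $k$-ary tree of height $d$, $k\ge d\ge3$ | $\Theta(d\log d)$ | $\Theta(d)$ |
| Path | $\Theta(\log m)$ | core $2-O(1/m)$, Nash at most $2e$ |

*Table 1: Best possible guarantees. All rows after the first follow from Theorems 3.1 and 4.1.*

Our first result is that the optimal proportional fairness is $\Theta(s(G))$. Consequently, up to a constant factor, every graph is only as hard as its hardest spanning tree, even though it may allow far more rankings. The degree bound in the definition of $s$ cannot be replaced by a constant: in the fourth row of the table, this would give $\Theta(d)$. The main step of the proof is a decomposition theorem for graphs without a large tree of small degree.

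Our second result is that binary trees are the only obstruction for the core and Nash welfare, up to a polynomial loss. A bound in terms of pathwidth already shows that they are the only obstruction qualitatively. However, pathwidth can be exponential in $b(G)$, so the polynomial bound needs a second decomposition theorem. We do not close the gap between $b$ and $b^2\log 2b$ on general graphs.

Together, these results separate the measures. On a path, no analysis that passes through proportional fairness can give a core factor better than $\Omega(\log m)$, yet the true factor is at most $2$.

### 1.1 Related Work

The closest work is [8]. We take from it the model, formula (1), and the idea of answering an adversary's distribution with a smoothed copy of that distribution. Our $\Omega(b)$ lower bound is its construction, applied to a subdivided tree. We know of no earlier bounds for its three measures on single-peaked domains.

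Single-peakedness originates with Black [4]. Demange [7] extended it to trees, and Escoffier, Spanjaard, and Tydrichová [9] study it on arbitrary graphs. Core stability on structured domains has been studied for committees [2, 12]. Airiau et al. [1] and Song and Nguyen [14] study ordinal versions of the core. These notions differ from the one used here, which requires a single distribution to withstand every consistent utility profile.

On the graph-theoretic side, Czerwiński, Nadara, and Pilipczuk [5] bound treedepth using subtrees of degree at most three, and our Lemma 3.2 is a variant of their greedy pruning. Groenland, Joret, Nadara, and Walczak [10] bound pathwidth using $b(G)$, and we use their induction scheme in Section 4.2. Both bounds carry a factor of the treewidth, which our decompositions avoid. Lemma 4.3 adapts linkage arguments from proofs of the grid theorem [11, 13].

## 2 Preliminaries

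We write $\log$ for the binary logarithm and $\Delta(A)$ for the set of distributions over $A$. For a nonnegative vector $x$, let $x(T)=\sum_{a\in T}x(a)$.

**Voting.** There are $n$ agents and a set $A$ of $m\ge3$ alternatives. Agent $i$ places $a$ in position $\sigma_i(a)$. Her *top sets* are the sets $h_i(a)=\{a':\sigma_i(a')\le\sigma_i(a)\}$, and her first choice is her *peak*. A consistent utility function $u_i$ is nonnegative, not identically zero, and nonincreasing along her ranking. It extends linearly to distributions. We use $\mathbb E_i$ and $\Pr_i$ for a uniformly random agent.

**Fairness.** Fix a profile and a distribution $x$.

- The *proportional fairness* $D^{\rm PF}(x)$ is the supremum of $\mathbb E_i[u_i(y)/u_i(x)]$ over consistent utilities and $y\in\Delta(A)$.
- The *Nash welfare distortion* is the same supremum with the geometric mean in place of the average.
- The distribution is in the *universal $\alpha$-core* if there are no consistent utilities, coalition $S$, and $y\in\Delta(A)$ with $\frac{|S|}n u_i(y)\ge\alpha u_i(x)$ for all $i\in S$, at least one inequality being strict.

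By [8, Lemma 4.1],
$$D^{\rm PF}(x)=\max_{a\in A}\ \mathbb E_i\frac1{x(h_i(a))}.\tag{1}$$

**Graphs.** Throughout, $G$ is a connected graph on $A$, and we identify vertex sets with the subgraphs they induce. Any chain of nested connected sets occurs among the top sets of some single-peaked ranking, since we can add adjacent vertices one at a time.

Let $\mathrm{PF}(G)$, $\mathrm{NW}(G)$, and $\mathrm{Core}(G)$ be the infima of the factors that a voting rule can guarantee for the three measures. The guarantee must hold on all profiles single-peaked on $G$, with any number of agents.

### 2.1 A Tail Bound

Let $R_i(y,x)=\max_T y(T)/x(T)$, where $T$ ranges over the top sets of agent $i$. For $\alpha\ge1$, call $x$ *$\alpha$-safe* if it is positive on all peaks and
$$\Pr_i[R_i(y,x)\ge\lambda]\le\alpha/\lambda\qquad\text{for all }y\in\Delta(A),\ \lambda>0.$$

**Lemma 2.1.** *An $\alpha$-safe distribution is in the universal $\alpha'$-core for every $\alpha'>\alpha$, and has Nash welfare distortion at most $e\alpha$.*

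*Proof.* A consistent utility function is a nonnegative combination of indicators of top sets, so $u_i(y)/u_i(x)\le R_i(y,x)$. If a fraction $\theta>0$ of the agents violates the $\alpha'$-core, each of them has $R_i\ge\alpha'/\theta$. This gives $\theta\le\alpha\theta/\alpha'$, a contradiction. For Nash welfare,
$$\mathbb E_i\ln R_i\le\ln\alpha+\int_0^\infty\Pr_i[R_i\ge\alpha e^t]\,dt\le\ln\alpha+1.\qquad∎$$

### 2.2 Elimination Trees

An *elimination tree* of $G$ is a rooted tree whose nodes are connected subsets of $A$. The root is $A$. Each node $C$ has a nonempty *deleted set* $W_C\subseteq C$, and its children are the components of $C\setminus W_C$. A *branch* is a root-to-leaf path of nodes.

The *home* of a connected set $T$ is the smallest node $C$ that contains it. Then $T$ meets $W_C$. The homes of an agent's top sets all contain her peak, so they lie on one branch.

### 2.3 Tools

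We use Menger's theorem [6] and the minimax theorem for continuous convex–concave functions on compact convex sets. We also use two results on treewidth $\mathrm{tw}$ and pathwidth $\mathrm{pw}$.

**Theorem 2.2** (Bienstock et al. [3]). *A graph that excludes a forest $F$ as a minor has pathwidth at most $|V(F)|-2$.*

For graphs of maximum degree three, containment as a minor and as a subdivision coincide [6]. Hence $\mathrm{pw}(G)+1\le2^{b(G)+2}$.

Let $\mathcal T_0$ be the class of connected graphs. Let $\mathcal T_{h+1}$ consist of the connected graphs that contain three disjoint sets in $\mathcal T_h$, any two of which are joined by a path avoiding the third. These classes are nested and closed under taking connected supergraphs.

**Theorem 2.3** (Groenland et al. [10, Lemma 2.2 and Theorem 1.1]). *If $G\in\mathcal T_h$, then $b(G)\ge h$. Moreover, $\mathrm{pw}(G)\le(\mathrm{tw}(G)+1)\,b(G)+1$.*

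Finally, for an agent $i$, a distribution $z$, and a nonincreasing function $f\ge0$,
$$\sum_{a:\ z(h_i(a))\le\tau}z(a)\,f\big(z(h_i(a))\big)\le\int_0^\tau f(t)\,dt,\tag{2}$$
because the left side is a lower Riemann sum.

## 3 Proportional Fairness

**Theorem 3.1.** *For every connected graph $G$, we have $s(G)/25\le\mathrm{PF}(G)\le O(s(G))$, with an absolute implied constant.*

### 3.1 Graphs Without Large Trees of Small Degree

We begin by showing that polynomial slack in the degree is harmless.

**Lemma 3.2.** *Let $q\ge2$ be an integer. A tree with maximum degree at most $q^2$ and $N$ marked vertices has a subtree with maximum degree at most $q+1$ and at least $\sqrt N$ marked vertices.*

*Proof.* Root the tree. Keep the root and the $q$ child subtrees with the most marks, and prune these recursively. Let $N_1\ge\dots\ge N_{q^2}$ count the marks in the child subtrees, padded with zeros. Then
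$$\Big(\sum_{j\le q}\sqrt{N_j}\Big)^2\ge\sum_{j\le q}N_j+q(q-1)N_q\ge\sum_jN_j.$$
The claim follows by induction, using $1+\sqrt t\ge\sqrt{1+t}$ if the root is marked. ∎

**Theorem 3.3.** *Let $q=\max\{s(G),16\}$. There is an elimination tree of $G$ in which every branch satisfies*
$$\sum_C\log(q|W_C|)\le90q.$$

*Proof.* Since $q+1>s(G)$, every tree in $G$ of maximum degree at most $q+1$ has fewer than $2^{q+1}$ vertices. By Lemma 3.2, every tree of maximum degree at most $q^2$ has fewer than $4^{q+1}$ vertices.

Put $J=\lceil(2q+2)/\log q\rceil$. For $0\le j\le J$, call a tree *$j$-large* if it has at least $q^j$ vertices and maximum degree at most $j(q+3)$. We have $J(q+3)\le(q+3)^2/2\le q^2$ and $q^J\ge4^{q+1}$, so $G$ has no $J$-large tree. The *level* of a connected set is the largest $j$ for which it contains a $j$-large tree. Levels lie in $\{0,\dots,J-1\}$ and are monotone under inclusion.

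Charge $\log_q(q|W|)$ for deleting $W$. We prove by induction on $\ell$ that a connected set $C$ of level $\ell$ has an elimination tree with charge at most $36(\ell+1)$ on every branch. This suffices, because $36J\log q\le36(2q+2+\log q)\le90q$.

For $K=1,2,4,\dots$, a *$K$-piece* is a tree in $C$ with maximum degree at most $\ell(q+3)$ and at least $q^{\ell+1-K}$ vertices. For $D\subseteq C$, let $\nu_K(D)$ be the maximum number of vertex-disjoint $K$-pieces in $D$. Every $K$-piece is a $2K$-piece. A connected subset of $C$ without a $K$-piece has level at most $\ell-K$.

**Claim 1.** *We have $1\le\nu_1(C)<q$.*

An $\ell$-large tree is a $1$-piece. Suppose there are $q$ disjoint $1$-pieces. Join them into a tree by repeatedly adding a shortest path from the current tree to the remaining pieces. Each of the $q-1$ paths raises existing degrees by at most one, and its new inner vertices have degree two. The result is $(\ell+1)$-large, a contradiction.

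**Claim 2.** *Let $D\subseteq C$ be connected with $1\le\nu_K(D)\le q^{4K}$. There is a nonempty $W\subseteq D$ with $|W|\le q^{8K}$ such that every component $D'$ of $D\setminus W$ has $\nu_K(D')=0$ or $\nu_{2K}(D')\le q^{8K}$.*

Take a maximum family of disjoint $K$-pieces in $D$, and let $X$ be its union. Separately, take a maximum family $M_1,\dots,M_t$ of disjoint $2K$-pieces in $D$, and choose a vertex $v_j$ in each $M_j$.

Suppose that $D$ contains $q^{8K}$ disjoint paths from $\{v_1,\dots,v_t\}$ to $X$. At least $q^{4K}$ of them end in the same $K$-piece of the first family. Mark their ends. By Lemma 3.2, this piece has a subtree $Y$ of maximum degree at most $q+1$ with at least $q^{2K}$ marks.

Form the union of $Y$, the paths ending at its marks, and the pieces $M_j$ in which these paths start. This union is connected and has at least $q^{2K}q^{\ell+1-2K}=q^{\ell+1}$ vertices. Each vertex lies in at most one path and at most one $M_j$, so its degree is at most
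$$(q+1)+2+\ell(q+3)=(\ell+1)(q+3).$$
A spanning tree of the union is therefore $(\ell+1)$-large, a contradiction.

By Menger's theorem, some set $W$ with $|W|<q^{8K}$ meets all paths in $D$ from $\{v_1,\dots,v_t\}$ to $X$. It is nonempty because $D$ is connected. Let $D'$ be a component of $D\setminus W$ that contains a $K$-piece. This piece meets $X$ by maximality, so $D'$ contains no $v_j$. Thus every $M_j$ that meets $D'$ also meets $W$, and there are at most $|W|$ such pieces. If $\nu_{2K}(D')>|W|$, we could replace them by more pieces inside $D'$, contradicting the maximality of $t$. This proves Claim 2.

**Constructing the tree.** We proceed in rounds $K=1,2,4,\dots$. Every set $D$ entering round $K$ satisfies $1\le\nu_K(D)\le q^{4K}$. By Claim 1, we can start with $D=C$.

If $K\ge\ell+1$, single vertices are $K$-pieces. Then $|D|\le q^{4K}$, and we delete all of $D$. Otherwise, we delete the set from Claim 2. Components that contain a $K$-piece enter round $2K$, and the others are handled by induction.

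Round $K$ charges at most $9K$, so a branch has been charged less than $18K$ by the end of it. If the branch then leaves for the induction, its total charge is at most $18K+36(\ell-K+1)\le36(\ell+1)$. If it ends with a complete deletion, then $K\le2(\ell+1)$ and the same bound holds. ∎

### 3.2 Upper Bound

Fix a single-peaked profile, and take $q$ and the tree from Theorem 3.3. Write $\mathrm{unif}(W)$ for the uniform distribution on $W$. For $x,z\in\Delta(A)$, put $\bar x=\frac12(x+\mathrm{unif}(A))$ and
$$\Phi(x,z)=\mathbb E_i\sum_a\frac{z(a)}{\bar x(h_i(a))}.$$
This function is continuous, convex in $x$, and linear in $z$. By (1) and the minimax theorem, it suffices to answer each $z$ with some $x$ such that $\Phi(x,z)=O(q)$.

Given $z$, define
$$\xi=qz+\sum_Cz(C)\,\mathrm{unif}(W_C).$$
Since $\log q\ge4$, each branch has at most $90q/4$ nodes. Hence $\xi(A)\le24q$.

A top set $T$ with home $C$ satisfies $\xi(T)\ge qz(T)+z(C)/|W_C|$ and $z(T)\le z(C)$. Fix an agent $i$, and omit terms with $z(a)=0$. By (2),
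$$\sum_{a:\ h_i(a)\text{ has home }C}\frac{z(a)}{\xi(h_i(a))}\le\int_0^{z(C)}\frac{dt}{qt+z(C)/|W_C|}\le\frac{\ln(1+q|W_C|)}q\le\frac{\log(q|W_C|)}q.$$
Her homes lie on one branch, so these bounds sum to at most $90$. Taking $x=\xi/\xi(A)$ gives $\Phi(x,z)\le2\cdot24q\cdot90$. This proves the upper bound of Theorem 3.1. ∎

The rule of [8, Theorem 4.8] minimizes (1) to within $\varepsilon$ in time polynomial in $n$, $m$, and $1/\varepsilon$. It therefore attains this bound without being given $G$.

### 3.3 Lower Bound

The lower bound uses the harmonic score $\mathrm{hsc}(a)=\sum_i1/\sigma_i(a)$. Let $H_n=\sum_{r\le n}1/r$.

**Lemma 3.4.** *Suppose that all $n$ agents rank the same set $U$ in their first $n$ positions, and that $\mathrm{hsc}(a)\le\eta$ for all $a\in U$. Then every $x$ has $D^{\rm PF}(x)\ge H_n^2/(2\eta)$.*

*Proof.* We may assume that $D^{\rm PF}(x)$ is finite. Summing over all agents $i$ and all $a\in U$, the Cauchy–Schwarz inequality gives
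$$(nH_n)^2\le\Big(\sum_{i,a}\frac1{x(h_i(a))}\Big)\Big(\sum_{i,a}\frac{x(h_i(a))}{\sigma_i(a)^2}\Big).$$
The first factor is at most $n^2D^{\rm PF}(x)$ by (1). Since $\sum_{r\ge k}r^{-2}\le2/k$, the second is at most $2\sum_{a\in U}x(a)\,\mathrm{hsc}(a)\le2\eta$. ∎

**Lemma 3.5.** *Every tree with $n$ vertices and maximum degree at most $d$ has a single-peaked profile with $n$ agents in which all harmonic scores are at most $d+1+4\log n$.*

*Proof.* We use induction, with one agent for each vertex. The case $n=1$ is immediate. Otherwise, choose a vertex $c$ whose removal leaves components $U_1,\dots,U_k$ of sizes $n/2\ge n_1\ge\dots\ge n_k$.

An agent in $U_r$ starts with her inductively constructed ranking of $U_r$ and continues with
$$c,\ U_{r+1},\dots,U_k,\ U_{r-1},\dots,U_1.$$
She lists each of these components in order of distance from $c$. The agent at $c$ uses any single-peaked ranking with peak $c$. All these rankings are single-peaked.

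The score of $c$ is $1+\sum_rn_r/(n_r+1)\le d+1$. For $a\in U_j$, the agents outside $U_j$ contribute as follows.

- The agent at $c$ contributes at most $1$.
- The agents in $U_{j+1}\cup\dots\cup U_k$ rank this entire union above $a$. Together they contribute at most $1$.
- For $r<j$, the agents in $U_r$ rank at least $t_r=n_r+\dots+n_{j-1}$ alternatives above $a$. Since $n_{j-1}\ge n_j$, all these agents contribute at most $\sum_{r<j}n_r/t_r\le1+\ln(n/n_j)$.

The total is at most $3+\ln(n/n_j)\le4\log(n/n_j)$. Adding the inductive bound for $U_j$ completes the proof. ∎

Apply Lemma 3.5 to a tree witnessing $s(G)$, and extend the rankings to $A$. Here $1\le s(G)\le\log n$, so we can take $\eta=6\log n$. Lemma 3.4 gives
$$\mathrm{PF}(G)\ge\frac{(\ln n)^2}{12\log n}\ge\frac{s(G)}{25}.$$
This completes the proof of Theorem 3.1. ∎

Every subtree extends to a spanning tree, so we obtain the following.

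**Corollary 3.6.** *$\mathrm{PF}(G)=\Theta(\max_Y\mathrm{PF}(Y))$, where $Y$ ranges over the spanning trees of $G$.*

**Example 3.7.** Consider the complete $k$-ary tree of height $d$, with $k\ge d\ge3$. A $d$-ary subtree of height $d$ shows that $s\ge\lfloor d\log d\rfloor$. Conversely, a subtree of maximum degree $s$ has at most $s^{d+1}$ vertices, so $2^s\le s^{d+1}$. The optimal proportional fairness is thus $\Theta(d\log d)$, however large $k$ is.

## 4 The Core and Nash Welfare

**Theorem 4.1.** *Let $G$ be connected and let $b=b(G)$.*

1. *$\mathrm{Core}(G)\ge(b+1)/8$ and $\mathrm{NW}(G)\ge(b+1)/2$. Both quantities are $O(b^2\log2b)$.*
2. *$\mathrm{Core}(G)\le2(\mathrm{pw}(G)+1)$ and $\mathrm{NW}(G)\le2e(\mathrm{pw}(G)+1)$, by a rule that uses only $G$ and the peaks. Both are $\Theta(b)$ if the treewidth is bounded.*
3. *If $G$ is a path, then $2-8/m\le\mathrm{Core}(G)\le2$ and $\mathrm{NW}(G)\le2e$. Random dictatorship gives both upper bounds.*

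### 4.1 Safe Distributions from Elimination Trees

For the core, a large deleted set can be cheap if it is arranged along a line. A *spine* of width $w$ at a node $C$ is a sequence of sets $B_1,\dots,B_p$, each of size at most $w$ and with union $W_C$, such that:

- **(S1)** For $j<k<l$, every path in $C$ from $B_j$ to $B_l$ meets $B_k$.
- **(S2)** For each child of $C$, its neighbors in $W_C$ lie in a single $B_j$.

We designate each node as *linear* or *plain*. A linear node comes with a spine and costs its width. A plain node costs $\log(2|W_C|)$. The cost of the tree is the maximum total cost of a branch.

**Proposition 4.2.** *If $G$ has an elimination tree of cost $\kappa$, then every profile single-peaked on $G$ has a $24\kappa$-safe distribution. If all nodes are linear, it has a $2\kappa$-safe distribution that depends only on the tree and the peaks.*

*Proof.* Let $\mu$ be the distribution of the peak of a random agent.

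**Ordering the alternatives.** Consider a linear node $C$. Give each vertex of $W_C$ an index $j$ such that $B_j$ contains it. Give each child an index provided by (S2). Let $V_j\subseteq C$ be the union of the vertices and children with index $j$.

Order $A$ recursively so that every node is an interval and every linear node lists $V_1,\dots,V_p$ consecutively. Let $\hat\mu(T)$ be the $\mu$-mass of the smallest interval containing $T$.

For $y\in\Delta(A)$, let $Q_i(y)$ be the maximum of $y(I)/\mu(I)$ over intervals $I$ containing the peak of $i$. The classical one-dimensional maximal inequality states that
$$\Pr_i[Q_i(y)\ge\lambda]\le2/\lambda.\tag{3}$$
Indeed, the relevant peaks are covered by intervals with $\mu(I)\le y(I)/\lambda$, and a minimal subcover contains each point at most twice.

**A base measure.** We build a measure $\xi_0$ by adding contributions from all nodes. A plain node $C$ spreads mass $\mu(C)$ uniformly over $W_C$. A linear node adds, for each $j$, mass $\mu(V_j)$ to every vertex of $B_j$. Each node adds at most $\mu(C)$ times its cost, so $\xi_0(A)\le\kappa$.

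Let $T$ be a top set with home $C$. If $C$ is plain, then
$$\xi_0(T)\ge\mu(C)/|W_C|\quad\text{and}\quad\hat\mu(T)\le\mu(C).\tag{4}$$
If $C$ is linear, let $V_j$ and $V_l$ be the first and last parts that $T$ meets. Since $T$ is connected and meets $W_C$, it meets $B_j$ and $B_l$. By (S1), it meets every set of the spine between them. Therefore
$$\xi_0(T)\ge\mu(V_j)+\dots+\mu(V_l)\ge\hat\mu(T).\tag{5}$$
In both cases $\xi_0(T)>0$. If all nodes are linear, (3) and (5) show that $\xi_0/\xi_0(A)$ is $2\kappa$-safe.

**Correcting for plain nodes.** For $x'\in\Delta(A)$, put $\xi=\xi_0+\kappa x'$ and
$$\phi_i(a)=\max\Big\{0,\ \frac1{\xi(h_i(a))}-\frac1{\hat\mu(h_i(a))}\Big\}.$$
We claim that some $x'$ satisfies $\mathbb E_i\phi_i(a)\le1$ for all $a$. Each $\phi_i(a)$ is continuous and convex in $x'$. By the minimax theorem, it suffices to show for each $z\in\Delta(A)$ that $x'=z$ gives $\sum_az(a)\phi_i(a)\le1$ for every agent $i$.

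Suppose that $\phi_i(a)>0$. By (5), the home $C$ of $h_i(a)$ is plain, and by (4), $\kappa z(h_i(a))<\mu(C)$. By (2) and (4), the terms with home $C$ thus sum to at most
$$\int_0^{\mu(C)/\kappa}\frac{dt}{\kappa t+\mu(C)/|W_C|}=\frac{\ln(1+|W_C|)}\kappa\le\frac{\log(2|W_C|)}\kappa.$$
Summing along a branch proves the claim. Fix such an $x'$.

**The tail bound.** Fix $y\in\Delta(A)$ and a top set $T$ of agent $i$. Let $T_0\subseteq T$ be her largest top set with $\hat\mu(T_0)\le2\xi(T)$, or $\emptyset$ if there is none. Then $y(T_0)\le2Q_i(y)\xi(T)$.

For $a\in T\setminus T_0$, we have $\hat\mu(h_i(a))>2\xi(T)\ge2\xi(h_i(a))$, and so $\phi_i(a)\ge1/(2\xi(T))$. Hence
$$\frac{y(T)}{\xi(T)}\le2Q_i(y)+2\sum_ay(a)\phi_i(a).$$
The right side does not depend on $T$. By (3) and Markov's inequality, it is at least $\lambda$ with probability at most $8/\lambda+4/\lambda$. Since $\xi(A)\le2\kappa$, the distribution $\xi/\xi(A)$ is $24\kappa$-safe. ∎

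The bags of a path decomposition form a spine with $W_A=A$. By Lemma 2.1, this gives the pathwidth bounds in part 2 of Theorem 4.1. By Theorem 2.3, these bounds are $O(b)$ for bounded treewidth.

On a path, the singletons form a spine of width $1$. Then $\xi_0=\mu$, which is random dictatorship. This gives the upper bounds in part 3.

### 4.2 Graphs Without Large Binary Trees

A sequence of disjoint connected sets is *separating* if, for all $j<k<l$, every path from the $j$th set to the $l$th set meets the $k$th set. We show that if $b(G)$ is small, a long separating sequence can be cut by few vertices.

**Lemma 4.3.** *Let $w\ge2$ and $L=4(2w)^w$. Let $M_0,\dots,M_{L+1}$ be a separating sequence in a graph $H$. If $H$ has $w$ disjoint paths from $M_0$ to $M_{L+1}$, then $b(H)\ge w-1$.*

*Proof.* It suffices to find the binary tree as a minor. Contract edges inside $M_1,\dots,M_L$ for as long as $w$ disjoint paths survive. The sequence remains separating. Fix such paths $P_1,\dots,P_w$, directed from $M_0$ to $M_{L+1}$.

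**Ordering the sets along the paths.** For $1\le j\le L$, the set $M_j$ meets all the paths, so it contains an edge. Contracting this edge would leave a separator of size less than $w$ between $M_0$ and $M_{L+1}$. Undoing the contraction gives a separator $S_j$ of size $w$ that meets $M_j$. It has exactly one vertex on each path.

Suppose that $1\le k<j$ and that $M_k$ avoids $S_j$. The path through a vertex of $S_j\cap M_j$ meets $M_k$ before that vertex. So $M_k$ can be reached from $M_0$ while avoiding $S_j$. Consequently, no vertex of $M_k$ comes after $S_j$ on any path, since otherwise $S_j$ would not be a separator. Symmetrically, if $j<k\le L$ and $M_k$ avoids $S_j$, then no vertex of $M_k$ comes before $S_j$.

Say that distinct indices $j,k$ conflict if $S_j$ meets $M_k$ or $S_k$ meets $M_j$. Every subgraph of the conflict graph has average degree at most $2w$, so there are at least $L/(2w+1)$ pairwise nonconflicting indices. Retain every second one. Between any two retained sets lies a separator that avoids both, so they occur in index order on every path, without interleaving. Their number is at least
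$$L/(4w+2)\ge w^{w-2}(w-1)2^w.$$

**Finding a product.** For a retained set $M$, join two path indices if $M$ contains a path between the corresponding paths whose interior avoids $P_1,\dots,P_w$. This defines a connected graph on $\{1,\dots,w\}$. Choose a spanning tree of it. There are $w^{w-2}$ labeled trees, so at least $(w-1)2^w$ retained sets choose the same tree $Y$.

From these sets, form $2^w-1$ consecutive groups of size $w-1$. In each group, use a different set to realize each edge of $Y$. Cut every $P_r$ into consecutive segments, one per group, and contract the segments. We obtain as a minor the Cartesian product of $Y$ with a path on $2^w-1$ vertices. Call its copies of $Y$ *columns* and its copies of the path *rows*.

**Finding the binary tree.** We show by induction that for a tree $Y$ on $k$ vertices, $2^k-1$ columns suffice for a complete binary tree minor of height $k-1$ whose root branch set contains a whole column. For $k=1$, this is immediate.

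For $k>1$, remove a leaf of $Y$. In the remaining rows, place two inductive models side by side, using all but the last column. The row of the removed leaf, together with the last column, forms the new root branch set. It is adjacent to both old roots, because each contains a column of the smaller product. ∎

**Theorem 4.4.** *Every connected graph $G$ has an elimination tree of cost $O(b^2\log2b)$, where $b=b(G)\ge1$.*

*Proof.* Put $w=b+2$ and $L=4(2w)^w$. Let $C$ be a connected set in $\mathcal T_h\setminus\mathcal T_{h+1}$. We delete vertices from $C$, at cost $O(w\log w)$ per branch, until no remaining component is in $\mathcal T_h$. By Theorem 2.3, repeating this at most $b+1$ times eliminates $G$.

**A separating sequence.** Take a maximum family $M_1,\dots,M_t$ of disjoint subsets of $C$ that belong to $\mathcal T_h$. Call them *members*. Since $C\notin\mathcal T_{h+1}$, among any three members one meets all paths in $C$ between the other two.

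Contract the members and take a minimal tree containing the contracted vertices. Three leaves would contradict the preceding property, so this tree is a path. Number the members along it. In any triple, neither outer member separates the other two, so the middle one does. The sequence is therefore separating in $C$.

**A linear node.** Divide the sequence into $p$ consecutive groups of $L+2$ members and a remainder of at most $L+1$ members. If $p=0$, skip this step.

By Lemma 4.3 and Menger's theorem, group $r$ has an inclusion-minimal separator $S_r$ in $C$ between its first and last members with $|S_r|\le w-1$. By minimality, each $v\in S_r$ lies on a path between these two members that meets them only at its ends. Call it the *witness path* of $v$. Since the sequence is separating, this path avoids all members outside group $r$. We record two consequences.

- *The sets $S_r$ are disjoint.* Suppose that $v\in S_r\cap S_{r'}$ with $r<r'$. The two witness paths of $v$ join the first member of group $r$ to the last member of group $r'$, while avoiding the first member of group $r'$. This is impossible.
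- *For $r<r'<r''$, every path in $C$ from $S_r$ to $S_{r''}$ meets $S_{r'}$.* Extend the path along witness paths to members of groups $r$ and $r''$. The resulting walk meets the first and last members of group $r'$, and it must do so on the original path. That path therefore meets $S_{r'}$.

Set $S_{p+1}=\emptyset$ and $B_r=S_r\cup S_{r+1}$ for $1\le r\le p$. The second consequence gives (S1). Both together show that a component of $C\setminus\bigcup_rS_r$ has neighbors in at most two consecutive separators, which gives (S2). We thus delete $\bigcup_rS_r$ at a linear node of cost at most $2w$.

**A plain node.** Let $D$ be a remaining component, with $D=C$ if $p=0$. If $D$ meets $M_j$ and $M_l$, then the index range $[j,l]$ contains no entire group, as otherwise $D$ would meet that group's separator. So $D$ meets at most $2L+2$ members. By the maximality of $t$, it contains at most $2L+2$ disjoint sets from $\mathcal T_h$. If it contains none, we are done with $D$.

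Otherwise, take a path decomposition of $D$ with bags of size at most $2^w$, using Theorem 2.2. The bags that meet a connected set form an interval. Among the intervals of the sets from $\mathcal T_h$, at most $2L+2$ are pairwise disjoint, so some $2L+2$ bags hit them all. Delete the union of these bags at a plain node. Its cost is at most $\log\big(2(2L+2)2^w\big)=O(w\log w)$, and no remaining component is in $\mathcal T_h$. ∎

Theorem 4.4, Proposition 4.2, and Lemma 2.1 give the upper bounds in part 1 of Theorem 4.1.

### 4.3 Lower Bounds

**General graphs.** This argument follows [8, Theorem 4.6]. Take a subdivided complete binary tree of height $b$ in $G$. Place one agent at each leaf, and let her ranking begin with the path to the root. Let $T_{i,\ell}$ be the part of her path that ends at the original tree vertex of height $\ell$.

Fix $x$. Let $p_j$ be its mass on the original vertices of height $j$ and on the vertices subdividing the edges just below them. Each such vertex lies on at most $2^j$ of the $2^b$ paths, so
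$$\mathbb E_i\,x(T_{i,\ell})\le2^{\ell-b}\sum_{j\le\ell}p_j2^{j-\ell}.$$
The inner sums add up to at most $2$ over $\ell=0,\dots,b$. Hence some $\ell$ satisfies $\mathbb E_i\,x(T_{i,\ell})\le2\gamma/(b+1)$, where $\gamma=2^{\ell-b}$.

Let $u_i$ be the indicator of $T_{i,\ell}$. The uniform distribution on the original vertices of height $\ell$ gives every agent utility $\gamma$. By the AM–GM inequality, the Nash welfare distortion of $x$ is at least $(b+1)/2$. Moreover, at least half of the agents have $u_i(x)\le4\gamma/(b+1)$. They violate the $\alpha$-core for every $\alpha<(b+1)/8$.

**Paths.** Choose the largest $h$ with $2^{h+1}-1\le m$. Identify the first $2^{h+1}-1$ alternatives with the vertices of a complete binary tree of height $h$, listed in-order. The subtree rooted at a vertex $v$ is then an interval $I(v)$.

Place one agent at each leaf. For each proper ancestor $v$ of her leaf, give her the top set $I(v')\cup\{v\}$, where $v'$ is the child of $v$ whose subtree contains the leaf. These sets are nested intervals, so they extend to a single-peaked ranking.

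Suppose that $x$ is in the universal $\alpha$-core, and let $v$ have depth $d<h$. The agents below $v$ form a fraction $2^{-d}$ of the electorate. Their utilities may be the indicators of their top sets for $v$, and they can propose the point mass on $v$. Since this is not a violation, some child $v'$ satisfies
$$x\big(I(v')\cup\{v\}\big)\ge2^{-d}/\alpha.$$
Start at the root, record this set, move to the other child, and repeat. The recorded sets are disjoint, so
$$\alpha\ge\sum_{d<h}2^{-d}=2-2^{1-h}\ge2-8/m.$$
This completes the proof of Theorem 4.1. ∎

## 5 Discussion

The logarithmic loss in the unrestricted model has two sources. Branching harms all three fairness measures, while a long path alone harms only proportional fairness. On the complete graph, both $s$ and $b$ are $\Theta(\log m)$, which hides the difference.

The main open question is whether $\mathrm{Core}(G)$ and $\mathrm{NW}(G)$ are $\Theta(b(G))$ on every graph. They are on complete graphs and on graphs of bounded treewidth. Our general argument pays separately for each of $b+1$ stages, and a linear bound would need to share this cost between stages. We have also not given an efficient algorithm for the decomposition in Theorem 4.4.

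Finally, random dictatorship is strategyproof, so on paths the asymptotically optimal core factor is compatible with strategyproofness. It would be interesting to know on which other graphs a strategyproof rule can achieve a constant factor.
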